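# A sharp threshold for model recovery from behavioral learning data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual who learns to categorize objects may treat groups of objects alike, or may learn each object by heart. Partition-based contextual bandits describe this choice by a hidden partition. Existing guarantees for selecting the partition bound a prediction error, and do not say whether the selected partition is the true one. This article determines when the partition can be recovered from one trajectory, for learners able to master the task. If the objects are shown in rounds, it cannot: every Gradient Bandit learner has a twin that learns by heart, and their infinite trajectories are at bounded Kullback–Leibler divergence, whose limit we compute. If the experimenter chooses the order adaptively, there is a sharp threshold, valid for a class of learning rules with hyperbolic learning curves. With a bounded number of cells, all cells but one in each category must contain fewer objects than the number of mistakes they would make in $n$ trials. For learning rates of order $n^{-1/2}$, the largest task on which every such partition is recoverable has of order $\sqrt n\log n$ objects, and we find the exact constant.

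## 1 INTRODUCTION

### 1.1 Recovering a Model of Learning

A cognitive model is selected in order to say something about the individual who produced the data. For this reason, good practice includes a test of *model recovery*: if the data come from one of the candidate models, is that model selected (Wilson and Collins, 2019)? This question is usually answered by simulation.

Aubert et al. (2025) model a learner by a partition of the objects into cells, with one bandit algorithm in each cell. Coarse partitions stand for rules, and the partition into singletons stands for learning by heart. They prove oracle inequalities for two ways of selecting a partition. These inequalities show that the selected model predicts well. They leave open whether it is the right model, and whether any method could find the right model.

### 1.2 Mistakes as a Finite Resource

Two features set this problem apart from ordinary model selection. First, every observation trains the learner. Mistakes become rare, so a longer experiment brings little new information. Second, a cell has no fixed signature. What its objects share is that training on one of them improves the answers to the others. The order of presentation therefore matters, and a limit on recovery has to take all orders into account.

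### 1.3 Contributions

Below, $n$ is the number of trials and $M$ is the number of objects.

- In Section 3, the objects are shown in rounds. For two categories and small learning rates, an *infinite* trajectory carries about $0.065(M-D)$ nats for distinguishing a learner with $D$ cells from a suitable learner by heart (Theorem 1).
- Section 4 contains the main result, Theorem 2. It gives a sharp threshold for exact recovery in terms of the cell sizes and learning rates. A polynomial-time protocol reaches the threshold without knowing the number of cells, the rates or the learning rules. Above it, every adaptive protocol fails with probability tending to one.
- Corollary 3 gives, to first order, the largest number of objects for which all partitions compatible with the categories are recoverable. Proposition 4 shows that orders fixed in advance lose at least a factor of order $\log n$.
- Appendix A lists learning rules covered by our assumptions, and Appendix B contains the proofs.

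### 1.4 Related Work

The closest results are those of Aubert et al. (2023, 2024, 2025). They concern the learning rate of Exp3 and oracle inequalities for dependent data. For Gradient Bandit cells, the penalized criterion of Aubert et al. (2025) is justified on the first $O(\sqrt n)$ trials, and its remainder term makes it unsuitable for the family of all partitions. Our protocol searches all partitions compatible with the categories, and relies on the later part of the trajectory.

Guo et al. (2022) and Petriconi et al. (2026) infer rewards or beliefs from a bandit learner. They find that what can be inferred is limited by how much the learner explores. Their observer is passive, and their target is not a partition.

Experimental design for comparing cognitive models has been studied by numerical optimization (Cavagnaro et al., 2010), including for the 5-4 categorization task (Ouyang et al., 2016). In active clustering (Mazumdar and Saha, 2017; Yang et al., 2024), queries do not change the system being queried, and the cost is their number. We know of no earlier recovery threshold for the present problem.

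Several classical ideas enter the proofs:

- the small-step limit of learning models (Norman, 1972);
- guessing first and confirming afterwards, from coding with feedback (Yamamoto and Itoh, 1979);
- binary countdown for electing a leader (Mok and Ward, 1979);
- universal coding of waiting times (Elias, 1975).

The trade-off between mistakes and cells resembles the egg-dropping puzzle.

## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

We write $[k]=\{1,\dots,k\}$, and logarithms are natural. There is a set $\mathcal X$ of $M$ objects. Each object $x$ has a category $y(x)\in[K]$, known to the experimenter. At trial $t$ the learner is shown $X_t$, answers $A_t\in[K]$, and receives the reward $g_t=\mathbf 1\{A_t=y(X_t)\}$. The *outcome* of the trial is a success if $g_t=1$, and a mistake otherwise.

The constants $K\ge2$, $\alpha\in(0,1/2]$, $0<r\le R$ and $\beta\ge K^2$ are fixed.

### 2.2 Partition-based Learners

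A *learner* is a partition $\mathcal P$ of $\mathcal X$ with one algorithm, or CellBandit, for each cell. When $X_t\in C$, only the algorithm of $C$ answers and is updated.

**Assumption 1.** Every cell is contained in one category.

A learner that violates this assumption cannot master the task. The models that satisfy it are the ones most often confused in the simulations of Aubert et al. (2025).

If $q$ is the current probability that a cell makes a mistake, we call $v=\log(1/q)$ its *level*.

**Assumption 2.** Each cell $C$ has a *rate* $\eta_C\in[rn^{-\alpha},Rn^{-\alpha}]$, and the following holds.

1. The probability $q$ starts at $1-1/K$ and is a deterministic function of the past outcomes in $C$. A mistaken answer is uniform among the wrong categories.
2. Each trial in $C$ increases the level by an amount in $[0,\beta\eta_C]$. The conditional mean of this amount is $\eta_Cq\phi$, where $\phi$ may depend on the past and satisfies $\phi\ge1/\beta$ and $|\phi-1|\le\beta q$.

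After many trials $t$ in the cell, $q$ is then roughly $1/(\eta_Ct)$. This is the hyperbolic learning curve (Mazur and Hastie, 1978). Different cells may follow different rules.

The main example is Gradient Bandit with step size $\gamma_C$ (Mei et al., 2023). It stores $h\in\mathbb R^K$, initially zero, draws $A_t$ from $\operatorname{softmax}(h)$, and adds $\gamma_Cg_t(\mathbf e_{A_t}-\operatorname{softmax}(h))$ to $h$. Its rate is $\eta_C=K\gamma_C/(K-1)$. The scaling $\gamma_C=\theta_C/\sqrt n$ of Aubert et al. (2025) is the case $\alpha=1/2$.

### 2.3 Protocols

A *protocol* chooses each $X_t$ from the past observations, possibly at random, and returns a partition after at most $n$ trials. It is *non-adaptive* if the objects shown do not depend on the answers.

A protocol that always returns the same partition is right for one learner. Lower bounds therefore use the *average success probability* for a learner. This is the probability of returning the true partition after the objects within each category have been relabeled uniformly at random.

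## 3 PRESENTATION BY ROUNDS

A *presentation by rounds* shows each object once in each successive group of $M$ trials. The order within a round may be random and may depend on the past. The periodic order simulated by Aubert et al. (2025) is an example.

Consider a Gradient Bandit learner. Its *rote twin* is the Gradient Bandit learner with singleton cells in which each object $x\in C$ has rate $|C|\eta_C$.

**Theorem 1.** *Fix a partition with $D$ cells that satisfies Assumption 1. Let $\mathbb P$ and $\mathbb P'$ be the laws of the infinite trajectory $(X_t,A_t)_{t\ge1}$ for a Gradient Bandit learner with this partition and for its rote twin. As $\max_C\eta_C\to0$, uniformly over presentations by rounds,*

$$
\mathrm{KL}(\mathbb P,\mathbb P')\longrightarrow c_K(M-D),\qquad c_K=\frac12\int_0^\infty\frac{z\,dz}{\big(1+e^z/(K-1)\big)^2}.
$$

*In particular, $c_2=\pi^2/24-(\log2)/2\approx0.0647$.*

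Let $D<M$ and $\kappa=c_K(M-D)$. By the Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2), the error probabilities of any selection method on these two learners add up to at least

$$
\max\Big\{1-\sqrt{\kappa/2},\ \tfrac12e^{-\kappa}\Big\}-o(1).
$$

This applies to hold-out and to every penalized criterion, whatever the length of the experiment. A criterion that usually finds the rule when it is present must also, with non-vanishing probability, attribute it to the twin.

**The 5-4 task.** The models `ByShapeExc` and `ByPatternExc` of Aubert et al. (2025) have $M=9$ and $D=4$. Their twins are `OnePerItem` learners, and $\kappa\approx0.323$. For small enough rates, every method therefore misidentifies the rule learner or its twin with probability above $0.29$. The simulations of that paper avoid this case, because they give the nine objects of `OnePerItem` distinct rates.

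## 4 ADAPTIVE PRESENTATION

### 4.1 The Recovery Threshold

Put

$$
U=(1-\alpha)\log n .
$$

A cell that receives all $n$ trials makes $(1+o(1))U/\eta_C$ mistakes. We call $\lambda_C=|C|\eta_C$ the *load* of $C$. Thus $U/\lambda_C$ is the number of mistakes available per object of $C$.

Let $\lambda_{y,1}\ge\lambda_{y,2}\ge\cdots$ be the loads of the cells in category $y$. For $w>1$ define

$$
\Lambda_w=\max_{y,\,j}\ \lambda_{y,j}\left\lceil\frac{\log j}{\log w}\right\rceil .
$$

We use two values of $w$, both equal to $(\log n)^{1+o(1)}$:

$$
w_-=\left\lfloor\frac{\log n}{(\log\log n)^2}\right\rfloor,\qquad w_+=\log n\,\log\log n .
$$

**Theorem 2.** *Fix $b\ge1$ and $\varepsilon\in(0,1)$. Let $n$ be large enough and $M\le n^\alpha(\log n)^b$, and consider learners satisfying Assumptions 1 and 2.*

*(i) There is a polynomial-time protocol, depending only on $n,\alpha,b,\varepsilon$ and the categories, that returns $\mathcal P$ with probability at least $1-1/n$ for every learner with*

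$$\Lambda_{w_-}\le(1-\varepsilon)U.$$

*(ii) For every learner with*

$$\Lambda_{w_+}\ge(1+\varepsilon)U,$$

*every protocol has average success probability at most $1/n$. This holds even if the protocol knows the cell sizes, the rates and the learning rules.*

Two cases show what the threshold means.

**Few cells.** Suppose each category has at most $w_-$ cells. Then $\Lambda_{w_-}=\Lambda_{w_+}=\max_y\lambda_{y,2}$. In each category, the cell with the largest load imposes no condition. Every other cell needs one mistake per object, and one is enough to classify all the objects without error.

**Many cells.** Suppose a category has about $(\log n)^a$ cells of common size $k$ and rate $\eta$, where $a>0$ is not an integer. Then the threshold is $k=U/(\lceil a\rceil\eta)$. The number of mistakes needed per object grows in integer steps.

The theorem also settles the problem over the whole family of partitions.

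**Corollary 3.** *Let $M_{\max}$ be the size of the largest category, and let*

$$
M^\star=\frac{2(1-\alpha)}{R}\,n^\alpha\log n .
$$

*Fix $\varepsilon\in(0,1)$ and let $n$ be large. If $M_{\max}\le(1-\varepsilon)M^\star$, one protocol recovers the partition of every learner satisfying Assumptions 1 and 2 with probability at least $1-1/n$. If $M_{\max}\ge(1+\varepsilon)M^\star$, every protocol succeeds with probability at most $1/n$ for some such learner.*

For two categories and Gradient Bandit steps $\theta_C/\sqrt n$ with largest allowed parameter $\bar\theta$, this gives $M^\star=\sqrt n\log n/(2\bar\theta)$. The corollary also applies to fixed $M$. The two learners of Theorem 1 can therefore be told apart once the order is changed.

Adaptivity is needed to reach the threshold.

**Proposition 4.** *Under Assumptions 1 and 2, there is a constant $\lambda_0$ such that the following holds for large $n$. If two cells of one category have loads at least $\lambda_0$, every non-adaptive protocol has average success probability at most $1/n$.*

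### 4.2 Ideas of the Proof

The waiting time for an object's first mistake gives the level of its cell up to $O(\log\log n)$. The protocol keeps the large cells at well-separated levels. One mistake then selects among $w_-$ possibilities, and $d$ mistakes select among $w_-^d$. One cell is trained in advance, and its objects are recognized because they produce no mistake.

A small fraction of these guesses are wrong. To find them, the protocol trains the guessed cell beyond the others, so that only wrong guesses produce many mistakes. The remaining objects are sorted by training some of them and observing which others improve.

The lower bound has to account for this last source of information. Even a successful trial changes a hidden cell, and the change can be read later through other objects. We show that, for the few large cells that determine the threshold, this is worth at most $n^{\alpha/2+o(1)}$ nats. It then suffices to study an experiment in which the levels follow a fixed schedule.

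### 4.3 Limitations

The results are asymptotic and concern well-specified models with a fixed partition and deterministic feedback. The powers of $\log n$ in the protocol are large, so it is not a practical design for a few hundred trials. We do not show that a penalized likelihood criterion reaches the threshold. Exp3-IX does not satisfy Assumption 2. Finally, $\Lambda_{w_-}$ and $\Lambda_{w_+}$ can differ when the maximizing rank $j$ is within a power of $\log\log n$ of a positive integer power of $\log n$. We do not resolve these transition windows.

## 5 CONCLUSION

Whether a learner's partition can be recovered depends on how the objects are presented. In rounds, a rule and its rote twin cannot be reliably distinguished, however long the experiment. With an adaptive order, the limit is set by the number of mistakes available per object, and Theorem 2 locates it. Random feedback, and learners who change partition during the task, remain open.

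---

# SUPPLEMENTARY MATERIAL

## A EXAMPLES OF CELLBANDITS

Let $u=\log((1-q)/q)$ be the log-odds of a success. It starts at $u_0=-\log(K-1)$. Write $q(u)=1/(1+e^u)$ and $p(u)=1-q(u)$.

Under Assumption 1, Gradient Bandit keeps the coordinates of $h$ at the wrong categories equal. A mistake changes nothing. A success adds $\gamma q$ to the correct coordinate and subtracts $\gamma q/(K-1)$ from each other one. With $\eta=K\gamma/(K-1)$, the rule is therefore

$$
u\longmapsto u+\eta\,q(u)\quad\text{after each success.}\tag{1}
$$

**Proposition 5.** *For $\eta\le1$, the following updates satisfy the second condition of Assumption 2:*

*(a) Gradient Bandit (1);*

*(b) the softmax delta rule, which applies the update in (1) after every trial;*

*(c) the rule $u\mapsto u+\eta$ after each mistake, a case of the beta model of Luce (1959);*

*(d) the urn rule $1/q\mapsto1/q+\eta$ after each success (Roth and Erev, 1995).*

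*Proof.* The level is $v=\log(1+e^u)$, whose derivative $p(u)$ is increasing and at most one. An increase of $u$ by $s$ thus increases $v$ by an amount in $[(1-q)s,s]$. In case (d), the increase is $\log(1+\eta q)\in[(1-q)\eta q,\eta q]$. In all four cases the increase is at most $\eta$, and $(1-q)^2\le\phi\le1$. Since $1-q\ge1/K$ and $\beta\ge K^2$, the condition follows. ∎

## B PROOFS

### B.1 Proof of Section 3

*Proof of Theorem 1.* The presentation rule is the same under both laws, and both learners spread their mistakes uniformly. By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb P')$ is the sum over trials of the expected divergence between the two Bernoulli laws of the outcome. It suffices to show that a cell with $k$ objects and rate $\eta$ contributes $c_K(k-1)+o(1)$.

Assume $k\eta\le1$. Constants depend only on $k$ and $K$, and expectations are under $\mathbb P$.

**Linearization.** Let $F(u)=u+e^u-u_0-e^{u_0}$, so that $F'=1/q$. For a rate $\zeta\le1$,

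$$
F(u+\zeta q)-F(u)=\zeta+e^u(e^{\zeta q}-1-\zeta q)\in[\zeta,\ \zeta+\zeta^2q].
$$

After $j$ successes, summing gives $\zeta j\le F(u)\le\zeta j+\zeta(u-u_0)\le2\zeta j$. Hence

$$
q(u)\asymp(1+\zeta j)^{-1},\qquad F(u)=\zeta j+O\big(\zeta\log(2+\zeta j)\big).\tag{2}
$$

**A martingale.** Number the trials of the cell by $i=0,1,\dots$. Let $x_i$ be the object shown, $B_i$ the indicator of success, and $u_i,u_i'$ the log-odds used by the learner and the twin. Put $p_i=p(u_i)$ and

$$
S_i^x=\sum_{j<i}B_j\mathbf 1\{x_j=x\},\qquad S_i=\sum_xS_i^x,
$$

$$
a_j^x=1-k\mathbf 1\{x_j=x\},\qquad W_i^x=\sum_{j<i}a_j^x(B_j-p_j).
$$

The process $W^x$ is a martingale with bounded increments, so $\|W_i^x\|_4=O(\sqrt i)$.

Over each round, $a_j^x$ sums to $0$ and $(a_j^x)^2$ sums to $k(k-1)$. The sequence $p_j$ is monotone, so both $p_j$ and $p_j(1-p_j)$ have total variation at most one. Also $\mathbb E[u_i-u_0]=\eta\,\mathbb E\sum_{j<i}p_j(1-p_j)$ by (1). Summation by parts gives

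$$
S_i-kS_i^x=W_i^x+O(1),\qquad \eta\,\mathbb E(W_i^x)^2=(k-1)\,\mathbb E[u_i-u_0]+O(\eta).\tag{3}
$$

Let $\mathrm{kl}_i$ be the divergence at trial $i$. Taylor's formula gives $\mathrm{kl}_i=\frac12p(\xi)q(\xi)(u_i-u_i')^2$. The mean value theorem gives $u_i-u_i'=q(\xi')(F(u_i)-F(u_i'))$. Here $\xi$ and $\xi'$ lie between $u_i$ and $u_i'$. Put $\Pi_i=p(\xi)q(\xi)q(\xi')^2$. By (2) and (3),

$$
\frac{\mathrm{kl}_i}{\eta}=\frac{\Pi_i}{2}\Big(\sqrt\eta\,W_i^{x_i}+O\big(\sqrt\eta\log(2+\eta i)\big)\Big)^2.\tag{4}
$$

**Domination.** By (2), $\Pi_i=O\big((1+\eta\min_xS_i^x)^{-3}\big)$. Each $S_i^x$ stochastically dominates a binomial variable with parameters $\lfloor i/k\rfloor$ and $1/K$. A Chernoff bound gives $\|\Pi_i\|_2=O((1+\eta i)^{-3})$. By (4) and Cauchy–Schwarz,

$$
\mathbb E[\mathrm{kl}_i]/\eta=O\big((1+\eta i)^{-2}\big).\tag{5}
$$

**The limit.** Let $z$ solve $z'=p(z)q(z)$ with $z(0)=u_0$, and let $\eta i\to s>0$. The recursion for $u_i$ is the Euler scheme of this equation plus a martingale of size $O(\sqrt{\eta s})$ in $L^2$. By Doob's inequality and Gronwall's lemma, $u_i\to z(s)$ in probability. The convergence also holds in mean, since $0\le u_i-u_0\le\eta i$.

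By (2) and (3), $u_i'\to z(s)$ in probability as well. Hence $\Pi_i\to p(z(s))q(z(s))^3$ in $L^2$.

During one round each object appears once, and each $W^x$ changes by $O(1)$. By (3) and (4), the average of $\mathbb E[\mathrm{kl}_i]/\eta$ over the round therefore tends to

$$
\frac{k-1}{2}\,p(z(s))\,q(z(s))^3\,(z(s)-u_0).
$$

By (5) and dominated convergence, followed by the substitution $dz=pq\,ds$,

$$
\sum_i\mathbb E[\mathrm{kl}_i]\longrightarrow\frac{k-1}{2}\int_{u_0}^\infty(z-u_0)\,q(z)^2\,dz=c_K(k-1).
$$

No estimate depends on the presentation rule.

For $K=2$, use $q^2=q+q'$, together with $\int_0^\infty zq\,dz=\pi^2/12$ and $\int_0^\infty zq'\,dz=-\log2$. ∎

### B.2 Preliminaries for Section 4

Put $\ell=\log n$ and $L=\lceil\ell^{b+2}\rceil$. From now on $n$ is large. The positive constants $c,c'$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over learners and protocols.

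By Assumption 2, the law of the successive outcomes of a cell does not depend on which of its objects are shown, or when. We may therefore draw in advance an independent *tape* of outcomes for each cell. Each trial in the cell reads the next entry.

A *stretch* is an interval of a tape. For a stretch in a cell of rate $\eta$, we write:

- $N$ for its number of mistakes;
- $Q$ for the sum of its mistake probabilities;
- $\Gamma$ for the level gained during it.

**Lemma 6.** *For any family of at most $n$ cells there is an event $\mathcal R$, depending only on their tapes, with probability at least $1-n^{-2}$, on which the following holds. Every stretch within the first $n$ entries of a tape satisfies*

$$
Q=(1+O(L^{-3}))N+O(L^4),\tag{6}
$$

$$
cN-O(L^4)\le\Gamma/\eta\le O(N+L^4).\tag{7}
$$

*If the stretch starts at a level of at least $\log\ell$, then*

$$
\Gamma/\eta=(1+o(1))N+O(L^4).\tag{8}
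$$

*A cell that is at level $v$ after $t\le n$ of its own trials satisfies*

$$
t=O(n^\alpha ve^v),\qquad v\le U+O(1).\tag{9}
$$

*Proof.* If $Y\in[0,1]$ has conditional mean $\mu$ and $|s|\le1$, the conditional mean of $e^{s(Y-\mu)}$ is at most $e^{s^2\mu}$. Take $s=\pm L^{-3}$ and apply Markov's inequality to the resulting supermartingales. On a fixed stretch, with probability at least $1-2e^{-L}$,

$$
\Big|\sum(Y-\mu)\Big|\le L^{-3}\sum\mu+L^4.
$$

Apply this to the mistake indicators, and to the level increases divided by $\beta\eta$. A union bound over cells and stretches costs at most $4n^3e^{-L}\le n^{-2}$. We obtain (6), and

$$
\Gamma/\eta=(1+O(L^{-3}))\sum q\phi+O(L^4).
$$

The bounds on $\phi$ give (7) and (8).

For (9), the first $t$ entries satisfy $te^{-v}\le Q=O(n^\alpha v)$. Once the level exceeds $U$, the remaining entries have $Q\le ne^{-U}=n^\alpha$, so they add $O(1)$ to the level. ∎

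### B.3 Proof of Section 4: The Protocol

We prove Theorem 2(i). The categories are treated one after another, so it suffices to handle one category in $o(n)$ trials. We have $M\le n^\alpha L$.

We work on $\mathcal R$. A few further events are excluded along the way, with total probability at most $e^{-n^c}$. The protocol is stopped if it reaches trial $n$. We check at the end that this does not happen.

#### Three procedures

Put $G=L^7$.

**Measure$(x)$.** Show $x$ until it has produced $G$ mistakes. If this takes $T$ trials, return $\log(T/G)$.

By (7), the level of the cell changes by $O(n^{-\alpha}G)$. By (6), $Q=G(1+O(L^{-3}))$. The returned value is therefore the level of the cell up to $O(L^{-3})$.

**Raise a cell to $V$.** Given an object of the cell, repeat Measure until it returns at least $V$.

If the cell starts at a level of at most $V$, it ends at level $V+O(L^{-3})$.

**Sort$(S)$.** Give the objects of $S$ distinct binary strings of a common length $O(\ell)$, and declare them all active. For each position $i$, from left to right, do the following.

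1. Measure each $x\in S$, and call the result $\hat v_x$.
2. Go through the active objects whose $i$-th digit is $1$. Measure each such $x$. If the result is below $\hat v_x+L^{-5/2}$, *train* $x$ by showing it until it has produced $\lceil n^\alpha L^{-2}\rceil$ mistakes.
3. Measure each $x\in S$. Record the digit $1$ for $x$ if the result is at least $\hat v_x+L^{-5/2}$, and $0$ otherwise. Deactivate $x$ if this digit differs from its own.

Finally, group the objects that have the same record.

**Lemma 7.** *If $|S\cap C|\le n^\alpha L^{-10}$ for all cells $C$, then Sort$(S)$ returns the restriction of $\mathcal P$ to $S$. Each cell makes $O(n^\alpha\ell L^{-2})$ mistakes, and its level increases by $o(1)$.*

*Proof.* At each position, the measurements cost a cell at most $3n^\alpha L^{-3}$ mistakes. By (7), its level moves by $O(L^{-3})$ as long as it is not trained. One training raises it by at least $cL^{-2}$.

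So if the cell has an active object with digit $1$, it is trained exactly once, and all its objects in $S$ record $1$. Otherwise it is not trained, and they all record $0$.

By induction, the active objects of $S\cap C$ are those that agree so far with the lexicographically largest string in $S\cap C$. Every object of $S\cap C$ records that string. These strings differ between cells. The bound on mistakes follows by summing over positions, and the bound on the level follows from (7). ∎

#### Step 1: finding and ranking the large cells

Put each object in $S$ independently with probability $L^{-12}$, and run Sort$(S)$. Let $\hat k_C=L^{12}|S\cap C|$. By Hoeffding's inequality, we may assume that

$$
|S|\le n^\alpha L^{-10},\qquad \big|\hat k_C-|C|\big|\le n^{2\alpha/3}\quad\text{for all }C.
$$

Call $C$ *heavy* if $\hat k_C\ge n^\alpha L^{-11}$, and *light* otherwise. There are at most $2L^{12}$ heavy cells, and we know a representative of each. A light cell has at most $2n^\alpha L^{-11}$ objects. If no cell is heavy, apply Sort to the whole category and stop.

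Raise each heavy cell to $\log L$, and then to $2\log L$. Let $\hat\eta_C$ be $\log L$ divided by the number of mistakes in the second operation. By (8), $\hat k_C\hat\eta_C=(1+o(1))\lambda_C$.

Rank the heavy cells by decreasing $\hat k_C\hat\eta_C$. With $w=w_-$, give the cell of rank $j$ the *depth* $d(C)=\lceil\log j/\log w\rceil$. This cell has $\lambda_C\le(1+o(1))\lambda_{y,j}$, so

$$
d(C)\lambda_C\le(1-\varepsilon+o(1))U.\tag{10}
$$

Exactly one cell has depth $0$. At most $w^d$ cells have depth $d\ge1$, and we give them distinct *words* in $[w]^d$. Let $\bar d$ be the larger of $1$ and the maximal depth. Then $\bar d=O(1)$.

#### Step 2: guessing

Put

$$
B=\lceil\ell\rceil,\qquad\Delta=26\log L,\qquad h_d=\frac{(1-\varepsilon/2)U}{dB},\qquad V_0^*=(1-\varepsilon/4)U.
$$

Assign each object independently and uniformly to one of $B$ batches. By Hoeffding's inequality, we may assume that every cell $C$ has at most $|C|/B+n^{2\alpha/3}$ objects in each batch.

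Raise the cell of depth $0$ to $V_0^*$. Then make passes $i=1,\dots,\bar d$ through the batches $s=1,\dots,B$. For $i\le d\le\bar d$ and $a\in[w]$, define the target

$$
V_{i,s}(d,a)=\big((i-1)B+s-1\big)h_d+\Delta\big((i\bar d-d)w+a\big).
$$

In pass $i$, batch $s$ is processed as follows.

1. Raise each heavy cell of depth $d\ge i$ to $V_{i,s}(d,a)$, where $a$ is the $i$-th letter of its word.
2. *Probe* objects of the batch. A probe shows an object until its first mistake, but at most $\lceil e^{(1-\varepsilon/3)U}\rceil$ times. If a mistake occurs at the $T$-th showing and $|\log T-V_{i,s}(d,a)|<\Delta/2$, the probe *reads* $(d,a)$.

In pass $1$ all objects are probed. In pass $i\ge2$, only those whose first probe read a depth of at least $i$ are probed.

An object whose first probe has no mistake is guessed to lie in the cell of depth $0$. An object with readings $(d,a_1),\dots,(d,a_d)$ is guessed to lie in the cell of depth $d$ with word $a_1\cdots a_d$, if there is one. Other objects receive no guess.

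**The targets.** Three facts follow from the definition.

- For fixed $(i,s)$, distinct targets differ by at least $\Delta$, because $h_d$ decreases with $d$. Readings are therefore unambiguous.
- The successive targets of one cell increase by at least $h_d$.
- All targets lie between $\Delta$ and $(1-\varepsilon/2)U+O(w\Delta)$, and $w\Delta=o(\ell)$.

**The levels.** Consider a cell of depth $d\ge1$ during passes $1,\dots,d$. Each probe costs at most one mistake. By (8) and (10), the probes of one batch raise its level by at most

$$
(1+o(1))\lambda_C/B+o(1)\le h_d-c .
$$

By induction, each Raise starts below its target $V$. Since $h_d\le1$, the level stays in $[V-o(1),V+1]$ during the probes of the batch.

For the cell of depth $0$, all probes together have $Q=O(Me^{-\varepsilon U/12})=o(n^\alpha)$. Its level stays at $V_0^*+o(1)$.

**The guesses.** Call a probe *early* if it ends with a mistake within $3e^vL^{-13}$ trials, where $v$ is the level of the cell when the probe starts. Levels never decrease, so a probe is early with conditional probability at most $3L^{-13}$. There are at most $\bar dM$ probes. By a Chernoff bound, we may assume that at most $n^\alpha L^{-11}$ are early.

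Take a probe that is not early, in a cell of depth $d\ge i$ with current target $V$. Its length satisfies $T>e^{V-\Delta/2}$. It contains at most one mistake, so (6) gives $Te^{-V-1}\le Q=O(L^4)$. Hence $T<e^{V+\Delta/2}$, which is below the maximal length of a probe. The probe therefore ends with a mistake and reads the correct pair. In the cell of depth $0$, a probe that is not early has no mistake.

Thus an object of a heavy cell with no early probe is guessed correctly, and is not probed after pass $\max(1,d)$. If $Z$ is the set of objects without a correct guess, then

$$
|Z\cap C|\le2n^\alpha L^{-11}\quad\text{for every cell }C,\text{ heavy or light.}\tag{11}
$$

The probes not yet accounted for are those in light cells, and those in a cell of depth $d\ge1$ after pass $d$. They cost each cell $O(n^\alpha L^{-11})$ mistakes, hence $o(1)$ in level. All cells end this step at a level of at most $V_0^*+1$.

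#### Step 3: checking

Give the heavy cells distinct nonempty binary strings of a common length $O(\log L)$. For each position and each digit, form the set of heavy cells with that digit at that position. Call these $O(\log L)$ sets $F_1,F_2,\dots$. For every heavy cell $C$ and every other cell $C'$, heavy or light, some $F_i$ contains $C$ but not $C'$.

For each $i$ in turn, raise the cells of $F_i$ to $V_i^*=V_0^*+i\Delta$. Then test each object whose guess lies in $F_i$. Show it until it has produced $G$ mistakes or has been shown $\lceil Ge^{V_i^*-\Delta/2}\rceil$ times. Delete its guess if it produces $G$ mistakes.

Suppose that all levels are at most $V_{i-1}^*+1$ before stage $i$.

- A test in a cell of $F_i$ has $Q=O(L^{-6})$. By (6), it produces $O(L^4)<G$ mistakes, and the guess is kept. All these tests together have $Q=O(ML^{-6})=o(n^\alpha)$, so they raise the level by $o(1)$.
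- A cell outside $F_i$ is tested only through objects of $Z$. By (11), it makes at most $2n^\alpha L^{-4}$ mistakes, and its level rises by $o(1)$. A test of full length would have $Q\ge Ge^{\Delta/2-2}$. By (6), each test therefore reaches $G$ mistakes, and the guess is deleted.

All levels are then at most $V_i^*+1$, so the argument continues by induction. Correct guesses are never deleted, and every wrong guess is deleted at some stage. The objects left without a guess are exactly those of $Z$.

#### Step 4: sorting the rest

Apply Sort to $Z$ together with the representatives of the heavy cells. Lemma 7 applies by (11). The light cells are contained in $Z$, so this completes the recovery of $\mathcal P$ on the category.

#### Number of trials

The upper bounds on levels and mistakes obtained above hold at every trial up to the $n$-th, including in the middle of an operation.

A heavy cell never exceeds the level $V_0^*+O(\log^2L)\le(1-\varepsilon/5)U$. By (9), the at most $2L^{12}$ heavy cells use $O(n^{1-c})$ trials in total.

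A light cell makes $O(n^\alpha\ell L^{-2})$ mistakes over the four steps. Its level stays bounded by (7), so it uses $O(n^\alpha\ell L^{-2})$ trials by (6). There are at most $n^\alpha L$ light cells. Since $\alpha\le1/2$, they use $O(n^{2\alpha}\ell/L)=o(n)$ trials.

The protocol therefore finishes within $o(n)$ trials. It fails with probability at most $n^{-2}+Ke^{-n^c}\le1/n$, and all its computations take polynomial time. ∎

### B.4 Proof of Section 4: The Lower Bound

#### Reduction to a frozen experiment

Fix cells $C_1,\dots,C_D$ of one category, with $2\le D\le\ell^b$ and rates $\eta_1,\dots,\eta_D$. Fix integers $1\le k_i\le|C_i|$ with sum $m\le n$. Put $\pi_i=k_i/m$ and $\delta=n^{-\alpha/2}$.

A *schedule* is a family of $D$ nonincreasing sequences $(\bar q_i(t))_{t\le n}$ with values in

$$
\{e^{-\delta j}:j\in\mathbb N\}\cap[1/n,\,1-1/K].
$$

Each sequence is determined by how often it takes each value. There are therefore at most $(n+1)^{D\ell/\delta}=\exp(n^{\alpha/2+o(1)})$ schedules.

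The *frozen experiment* for a schedule is defined as follows.

- There are $m$ hidden objects, with independent labels $z_x\in[D]$ of law $\pi$. Any other objects have known labels.
- A deterministic strategy chooses an object at each of $n$ trials, using the past outcomes.
- If the object at trial $t$ has label $i$, a mistake occurs with probability $\bar q_i(t)$, whatever happened before.
- The strategy returns a guess $\hat z$ of the hidden labels.

Write $\mathbb Q$ for the law of this experiment.

When $D=2$, say that label $i$ *lags* at time $t$ if $\bar q_i(t)>\bar q_{3-i}(t)$. Give weight $\eta_i$ to each mistake on label $i$ made while $i$ lags, and let $J$ be the total weight. Let $\mathcal B$ be the event that

$$
\text{the total number of mistakes is at most }(1+\varepsilon/4)\,U\sum_i\eta_i^{-1},\tag{12}
$$

and, when $D=2$, that

$$
J\le(1+\varepsilon/4)U.\tag{13}
$$

**Lemma 8.** *Suppose that $\mathbb Q(\hat z=z,\ \mathcal B)\le\exp(-n^{2\alpha/3})$ for every schedule and every strategy. Then every protocol has average success probability at most $1/n$. The same holds when strategies and protocols are both restricted to be non-adaptive.*

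*Proof.* **Independent labels.** Mark $k_i$ objects in each $C_i$, and reveal the random relabeling of all unmarked objects. The set of relabeled marked objects is then known. Their cell labels $z$ are uniform among labelings with counts $(k_i)$.

A correct partition determines $z$ up to a permutation of $[D]$. Guessing this permutation loses a factor $D!$ in the success probability.

Under independent labels of law $\pi$, the vector $(k_i)$ is a most likely vector of counts, so it has probability at least $(m+1)^{-D}$. Passing to independent labels therefore loses a factor of at most $(m+1)^D$. Each cell keeps its rule and its tape. Let $\mathcal R$ be the event of Lemma 6 for these $D$ tapes. The average success probability is at most

$$
n^{-2}+D!\,(m+1)^D\,\mathbb P(\hat z=z,\ \mathcal R),\tag{14}
$$

where the labels are now independent.

Condition on the revealed information, the internal randomness of the protocol, the other tapes, and the random choices among wrong answers. These are independent of $z$ and of the $D$ tapes. Ignore trials in other cells, and add dummy trials if needed. The protocol becomes a deterministic strategy that observes a string $\omega\in\{0,1\}^n$, where $1$ denotes a mistake.

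**Rounding the levels.** The mistake probability $q_i(t)$ of cell $i$ before trial $t$ is a function of $(z,\omega)$. Round it down to a power $\bar q_i(t)$ of $e^{-\delta}$. On $\mathcal R$, (9) shows that this gives a schedule. We check that $(z,\omega)$ lies in $\mathcal B$ for this schedule.

By (7), a cell makes $O(n^\alpha\log\ell)$ mistakes below level $1+\log\ell$. By (8) and (9), cell $i$ makes at most $(1+o(1))U/\eta_i$ mistakes above it. This gives (12).

For (13), fix a rounded value. At most one of the two cells ever lags while holding this value. Indeed, if cell $1$ did so at time $t$ and cell $2$ at time $t'$, monotonicity would give both $t<t'$ and $t'<t$.

The trials that a cell begins at this value form a stretch with $\Gamma\le\delta+\beta\eta_i$. Above level $\log\ell$, (8) shows that they add at most $(1+o(1))\delta$ to $J$. There are at most $(U+O(1))/\delta$ such values, and the lower levels add $O(\log\ell)$. Hence $J\le(1+o(1))U$.

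**Change of measure.** We have $q_i(t)\le e^\delta\bar q_i(t)$ and $1-q_i(t)\le1-\bar q_i(t)$. The probability of $(z,\omega)$ is thus at most $\exp(\delta\sum_t\omega_t)$ times its probability in the frozen experiment for its own schedule. By (12), this factor is at most $\exp(n^{\alpha/2+o(1)})$. Summing over schedules,

$$
\mathbb P(\hat z=z,\ \mathcal R)\le\exp\big(n^{\alpha/2+o(1)}-n^{2\alpha/3}\big).
$$

Since $\log(D!\,(m+1)^D)$ is at most a power of $\ell$, the result follows from (14). ∎

#### Proof of Theorem 2(ii)

By hypothesis, there are a category $y$ and a rank $j\ge2$ such that

$$
d\,\lambda_{y,j}\ge(1+\varepsilon)U,\qquad d=\lceil\log j/\log w_+\rceil .
$$

The loads add up to at most $R\ell^b$, so $j/d=O(\ell^{b-1})$. Hence $j\le\ell^b$ and $d=O(1)$.

Take $D=2$ if $d=1$, and $D=j$ otherwise. Use the $D$ cells of largest load in this category, with

$$
k_i=\left\lceil\frac{(1+\varepsilon)U}{d\eta_i}\right\rceil\le|C_i|.
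$$

Then $\pi_i\asymp1/D$ and $m\asymp Dn^\alpha\ell$. By Lemma 8, it suffices to prove that $\mathbb Q(\hat z=z,\ \mathcal B)\le2e^{-cm}$.

**Case $d=1$.** Generate the outcomes from independent uniform variables $\xi_t$ on $[0,1]$. A trial on label $i$ is a mistake when $\xi_t\le\bar q_i(t)$.

Say that trial $t$ *exposes* the hidden object shown if some label lags and $\xi_t\le\max_i\bar q_i(t)$. If a trial does not expose its object, its outcome is the same for both labels. We may therefore draw each hidden label at the first exposure of its object, and draw the remaining labels after $\hat z$ has been returned.

Consider a first exposure at a time when label $i$ lags. With conditional probability $\pi_i$, the object receives label $i$. The trial is then a mistake, and $J$ increases by $\eta_i$. The increments of $J$ at first exposures thus lie in $[0,O(U/m)]$, and have conditional mean

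$$
\pi_i\eta_i\ge(1+\varepsilon)U/m .
$$

Extend this sequence of increments past the last exposure by the constant $(1+\varepsilon)U/m$. Since $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$, the Azuma–Hoeffding inequality gives

$$
\mathbb Q\big(\text{at least }(1-\varepsilon/4)m\text{ objects are exposed, and (13) holds}\big)\le e^{-cm}.
$$

If fewer objects are exposed, more than $\varepsilon m/4$ labels are drawn after $\hat z$. They all match $\hat z$ with probability at most $(\max_i\pi_i)^{\varepsilon m/4}\le e^{-cm}$. This proves the case.

**Case $d\ge2$.** Here $D>w_+^{d-1}$. By (12), the number of mistakes on $\mathcal B$ is at most

$$
\frac{1+\varepsilon/4}{1+\varepsilon}\,dm\le(1-\varepsilon/3)\,dm .
$$

So at least $\varepsilon m/3$ hidden objects produce at most $d-1$ mistakes each.

The string $\omega$ determines the objects shown, and

$$
\mathbb Q(\omega\mid z)=f_0(\omega)\prod_xf_x(\omega\mid z_x),\qquad f_x(\omega\mid i)=\prod_{t:X_t=x}\bar q_i(t)^{\omega_t}(1-\bar q_i(t))^{1-\omega_t}.
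$$

The product is over hidden objects, and $f_0$ collects the trials on objects with known labels.

Let $\omega^x$ be the string of outcomes of $x$. Consider a block of $g-1$ successes followed by a mistake in $\omega^x$. If the mistake has probability $q$, monotonicity of the schedule bounds the contribution of the block by $(1-q)^{g-1}q\le1/g$. So if the mistakes of $x$ end blocks of lengths $g_1,\dots,g_s$, then for every label $i$,

$$
f_x(\omega\mid i)\le(g_1\cdots g_s)^{-1}.
$$

Let $H_n=\sum_{g\le n}1/g$. Let $\nu$ be the law of a binary sequence with independent waiting times for its successive ones. Each waiting time equals $g\in[n]$ with probability $1/(2gH_n)$, and is infinite with probability $1/2$. Write $\nu(\omega^x)$ for the probability that the sequence begins with $\omega^x$. Then

$$
f_x(\omega\mid i)\le2(2H_n)^s\,\nu(\omega^x).\tag{15}
$$

Define

$$
\bar f_x(\omega)=\frac12\sum_i\pi_if_x(\omega\mid i)+\frac12\nu(\omega^x).
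$$

These expressions make sense for every prefix of $\omega$. Each new trial changes exactly one factor of $f_0\prod_x\bar f_x$, and the two possible new values of this factor add up to its old value. Hence

$$
\sum_\omega f_0(\omega)\prod_x\bar f_x(\omega)=1.
$$

For every $x$ and $i$ we have $\pi_if_x(\omega\mid i)\le2\bar f_x(\omega)$. If $x$ produces at most $d-1$ mistakes, (15) gives the stronger bound $\pi_if_x(\omega\mid i)\le\rho\bar f_x(\omega)$, where

$$
\rho=4(2H_n)^{d-1}\max_i\pi_i=O\big((2H_n/w_+)^{d-1}\big)=o(1).
$$

Apply these bounds with $i=\hat z_x(\omega)$. This yields

$$
\mathbb Q(\hat z=z,\ \mathcal B)\le\sum_{\omega\text{ satisfying (12)}}f_0(\omega)\prod_x\pi_{\hat z_x}f_x(\omega\mid\hat z_x)\le2^m\rho^{\varepsilon m/3}\le e^{-m}.
$$

This completes the proof of Theorem 2. ∎

### B.5 Proof of Section 4: Consequences

*Proof of Corollary 3.* We have $\lambda_{y,j}\le Rn^{-\alpha}M_{\max}/j$. Once $w_-\ge3$, we also have $\lceil\log j/\log w_-\rceil\le j/2$ for all $j\ge1$. So $M_{\max}\le(1-\varepsilon)M^\star$ implies $\Lambda_{w_-}\le(1-\varepsilon)U$, and Theorem 2(i) applies with $b=2$.

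If $M_{\max}\ge(1+\varepsilon)M^\star$, split the largest category into two Gradient Bandit cells of nearly equal size and rate $Rn^{-\alpha}$. Both loads are at least $(1+\varepsilon/2)U$. Lemma 8 and the case $d=1$ above use no upper bound on $M$. The average success probability is therefore at most $1/n$, and so is the success probability for some relabeling. ∎

*Proof of Proposition 4.* Apply Lemma 8 to the two cells, with $b=1$, $\varepsilon=1/2$ and $k_i=\lceil\lambda_0/\eta_i\rceil$. Then $m\asymp\lambda_0n^\alpha$, and $\min_i\pi_i$ is bounded below independently of $\lambda_0$. For a non-adaptive strategy, the hidden objects of the frozen experiment behave independently. Put

$$
\mu_x=\sum_{t:X_t=x}\max_i\bar q_i(t),\qquad\mu=\frac{\alpha\ell}{4K}.
$$

Suppose first that at least half of the hidden objects have $\mu_x\le\mu$. For $q\le1-1/K$ we have $1-q\ge e^{-Kq}$. Each of these objects therefore escapes exposure with probability at least $n^{-\alpha/4}$, independently. The labels of unexposed objects can be drawn after $\hat z$, so

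$$
\mathbb Q(\hat z=z)\le(1-cn^{-\alpha/4})^{m/2}\le\exp(-c'n^{3\alpha/4}).
$$

Otherwise, at least half of the hidden objects have $\mu_x>\mu$. For each of them, one of the two labels gives at least $\mu/2$ expected mistakes. Each thus produces at least $\mu/4$ mistakes with probability at least $\min_i\pi_i/2$, independently. Outside an event of probability $e^{-c'm}$, the total number of mistakes is at least

$$
cm\ell\ge c\lambda_0U(\eta_1^{-1}+\eta_2^{-1}),
$$

where $c$ does not depend on $\lambda_0$. For $\lambda_0$ large enough this contradicts (12), so $\mathbb Q(\mathcal B)\le e^{-c'm}$.

In both cases the hypothesis of Lemma 8 holds. ∎
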